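# HOW MUCH IS ORDER WORTH IN NONPARAMETRIC TEACHING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometry-Aware Teaching (GAT) is finite-horizon optimal for a preconditioned learner in a complete pool space, where the final risk depends only on how often each example is shown. On other pools the order matters too. We determine how much. At step-size multiplier $\nu\in(0,1]$, a fixed weighting of the pool achieves at least $(3-2\nu)/(4-2\nu)$ of the risk decrease of the best teaching sequence, for every pool, target, batch size and budget. This constant is sharp, as is an explicit curve relating the two final risks. For small steps, order is therefore worth exactly a factor $4/3$ in the worst case. The bound yields a polynomial-time teacher that samples batches independently and achieves $(3-2\nu)/4$ of the optimal decrease. We prove that exceeding $\min\{3/4,(1-\nu/2)^2\}$ is NP-hard. The approximation threshold of teaching is thus exactly $1/4$ at the reference step $\nu=1$, and it tends to $3/4$ for small steps. Finally, residual selection always keeps $1/9$ of the optimal decrease, whereas GAT, which agrees with it on complete pools, keeps no constant fraction.

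## 1 INTRODUCTION

In nonparametric teaching (Zhang et al., 2023), a teacher who knows the target chooses the examples on which a kernel learner takes gradient steps. GAT (Anonymous, 2027) preconditions these steps by the pool Hessian and scores batches in the same geometry. Proposition 10 of that paper shows that GAT is optimal for every budget when the dimension $d$ of the working space equals the pool size $n$.

That proof counts presentations. When $d=n$, the preconditioned updates commute, so a sequence is described completely by its example frequencies. When $d<n$, as in the paper's curve, contour and colorization experiments, the updates generally do not commute. An example can then be useful because it turns the error toward a later example. This raises a question: *How much can a teacher gain from order, beyond what it gains from frequencies, and how much of that gain can be obtained efficiently?*

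We answer the first part exactly for every step size. We answer the second exactly at both ends of the step-size range. The results are as follows.

- We find the sharp curve relating the risk of the best sequence to that of the best fixed weighting. Five dimensions suffice to approach every point of it (Theorem 4).
- We give a polynomial-time teacher within a constant factor of the optimal risk decrease on every pool (Theorem 5).
- We prove NP-hardness bounds that match this factor at $\nu=1$ and as $\nu\to0$ (Theorem 6).
- We separate residual selection from GAT outside complete pools (Proposition 7).

## 2 RELATED WORKS

**Optimal Teaching Sequences.** Iterative machine teaching (Liu et al., 2017) and its nonparametric extension (Zhang et al., 2023) give convergence rates for greedy teachers. Lessard et al. (2019) study shortest sequences of synthesized examples by optimal control and find large numerical gaps to greedy teaching. The closest comparisons with an optimal sequence that we know require special geometry. Anonymous (2027) assumes $d=n$. Tsipory et al. (2025) show that, in one pass over regression tasks of rank $d-1$, the normalized squared error of a greedy order is at most the square root of the optimum. Our guarantees make no assumption on rank, coherence or conditioning.

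**Products of Projections.** The quantum union bound (Gao, 2015) says that a product of orthogonal projections removes at most four times the sum of the squared norms that they would remove separately. The first half of Lemma 3 is an energy and Cauchy–Schwarz argument of the kind used for this bound by Khabbazi Oskouei et al. (2019). Its resolvent form remains informative at long horizons, where the union bound is vacuous. Our extremal pools use the familiar Zeno effect, in which many small projections rotate a vector almost without loss (Aharonov & Vardi, 1980). Proposition 7 adapts an idea from the analysis of matching pursuit by DeVore & Temlyakov (1996).

**Design and Hardness.** Our convex program is a Bayesian $c$-optimal design problem (Chaloner, 1984). Çivril (2011) used Label Cover to study the hardness of maximizing the energy captured by a sparse representation. There the coefficients are free, whereas a teacher must accept those produced by the learner. Our reductions obtain their gaps from these dynamics.

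## 3 BACKGROUND

**Notation.** Vector norms are Euclidean, matrix norms are operator norms, and $\mathbf e_j$ is a coordinate vector. We use the finite-pool model of Anonymous (2027).

**Assumption 1 (Realizable pool).** *In an orthonormal basis of the working RKHS, the examples have nonzero features $\psi_1,\dots,\psi_n\in\mathbb R^d$ and labels $\psi_i^\top c_*$, with $H=\frac1n\sum_i\psi_i\psi_i^\top\succ0$. For a batch $\mathcal B$ of $B$ distinct indices, put $H_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}\psi_i\psi_i^\top$ and $Q_{\mathcal B}=H^{-1/2}H_{\mathcal B}H^{-1/2}$. Let $R\ge1$ be any number with $Q_{\mathcal B}\preceq RI$ for all batches, and let $0<\nu\le1$.*

**Schedules.** The learner starts at $c_0\ne c_*$ and updates $c_{t+1}=c_t-\frac\nu RH^{-1}H_{\mathcal B_t}(c_t-c_*)$. With $a_t=H^{1/2}(c_t-c_*)$ and $A_{\mathcal B}=\frac\nu RQ_{\mathcal B}$, its dynamics and pool risk are

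$$a_{t+1}=(I-A_{\mathcal B_t})a_t,\qquad 0\preceq A_{\mathcal B}\preceq\nu I,\qquad E_t=\tfrac12\|a_t\|^2 .$$

A *schedule* is a sequence of $T$ batches, with repeats allowed. Its *gain* is $G=\|a_0\|^2-\|a_T\|^2$, which is twice its risk decrease. We write $G^*$ and $E_T^*$ for the optimal gain and risk.

**Definition 2 (Weighting).** *A weighting is a vector $p\in[0,1]^n$ with $\sum_ip_i=B$. Put $H_p=\frac1B\sum_ip_i\psi_i\psi_i^\top$ and*

$$A_p=\tfrac\nu RH^{-1/2}H_pH^{-1/2},\qquad \bar a_t=(I-A_p)^ta_0,\qquad \bar E_t(p)=\tfrac12\|\bar a_t\|^2 .$$

*The frequency vector of a schedule is the weighting in which $p_i$ is the fraction of rounds containing $i$.*

Thus $\bar a_t$ is the full-pool learner with weights $p$. Weightings are exactly the inclusion probabilities of random batches, so $\bar a_t$ is also the mean iterate when batches are drawn independently with these probabilities. By Jensen's inequality, such sampling has expected risk at least $\bar E_t(p)$.

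## 4 THE VALUE OF ORDER

We first compare schedules with weightings. We then turn the comparison into an algorithm, establish its computational limits, and examine greedy teachers. All proofs are in Appendix A.

### 4.1 An Exact Law for Ordering versus Weighting

The frequencies of a schedule limit where any ordering can take the learner.

**Lemma 3 (Order-free certificate).** *For a schedule with gain $G$, put $M=\sum_tA_{\mathcal B_t}$ and $h=a_0-a_T$. For all $z\in\mathbb R^d$ and $b,c>0$,*

$$\langle z,h\rangle^2\le\frac{G}{2-\nu}\,z^\top Mz, \tag{1}$$

$$a_0^\top(bI+cM)^{-1}a_0\le\frac{\|a_T\|^2}{b}+\frac{G}{c(2-\nu)}. \tag{2}$$

For $k\ge2$, define an increasing function $F_k$ on $[0,1]$ by

$$\varepsilon=\frac{(1-x)^2}{(1-x)^2+kx},\qquad F_k(\varepsilon)=\frac{e^{-x}}{(1-x)^2+kx},\qquad 0\le x\le1. \tag{3}$$

We allow the weighting $\tau$ times as many rounds as the schedule. Equal budgets correspond to $\tau=1$.

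**Theorem 4 (Exact value of order).** *Let $\tau\ge1$ be an integer and $k=2(2-\nu)\tau$.*

*(a) Under Assumption 1, every schedule and its frequency vector $p$ satisfy*

$$\bar E_{\tau T}(p)\le F_k(E_T/E_0)\,E_0,\qquad E_0-\bar E_{\tau T}(p)\ge\Big(1-\frac1k\Big)(E_0-E_T).$$

*(b) For every $\nu$, $\tau$, $B$, $\varepsilon\in[0,1)$ and $\delta>0$, there is an instance with $d=5$ in which*

$$E_T^*\le(\varepsilon+\delta)E_0,\qquad \min_p\bar E_{\tau T}(p)\ge(F_k(\varepsilon)-\delta)E_0 .$$

*Neither bound in (a) can be improved, even by optimizing the weighting.*

At equal budgets the sharp fraction is $(3-2\nu)/(4-2\nu)$. If some schedule teaches the target exactly, its frequencies alone leave at most $1/(ke)$ of the initial risk. This is about $9.2\%$ for small steps and $18.4\%$ at $\nu=1$.

Part (a) uses only $0\preceq A_{\mathcal B}\preceq\nu I$. Its small-step limit is a matrix inequality: if $A_1,\dots,A_m\succeq0$, $\|a\|=1$ and $\rho=\|e^{-A_m}\cdots e^{-A_1}a\|$, then

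$$\big\|e^{-(A_1+\dots+A_m)}a\big\|\le\frac{1+\rho}{2}\exp\Big(-\frac{1-\rho}{2(1+\rho)}\Big). \tag{4}$$

The extremal pools show how order helps. The initial error has one component that is easy to remove and one that is hard. The teacher keeps the easy component and rotates it to enlarge the residuals of the examples that correct the hard one. This transfer passes between two almost orthogonal planes, and a fixed weighting cannot exploit so weak a coupling.

### 4.2 Efficient Teaching and Its Limits

Equation 2 suggests maximizing the concave function

$$\Phi(p)=\|a_0\|^2-a_0^\top(I+2TA_p)^{-1}a_0$$

over weightings. In computational statements, the data, including $R$, are rational and $T$ is given in unary.

**Theorem 5 (Teaching from a convex design).** *Let $p$ maximize $\Phi$. Batches drawn independently with inclusion probabilities $p$ satisfy*

$$\mathbb E\,G\ge\frac{3-2\nu}{4}\,G^* .$$

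*For every $\delta>0$, a schedule with gain at least $(\frac{3-2\nu}{4}-\delta)G^*$ can be computed in deterministic polynomial time.*

The sampling teacher ignores order altogether. Even so, efficient planning can do little to improve its worst-case ratio.

**Theorem 6 (Hardness).** *Fix a rational $\nu\in(0,1]$ and $\delta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a schedule with gain at least*

$$\Big(\min\Big\{\frac34,\ \Big(1-\frac\nu2\Big)^2\Big\}+\delta\Big)G^*,$$

*even when $B=1$.*

The two theorems meet at $1/4$ when $\nu=1$, and at $3/4$ as $\nu\to0$.

### 4.3 Greedy Teachers beyond Complete Pools

Residual selection takes the $B$ largest squared residuals, which maximizes $S_t(\mathcal B)=a_t^\top Q_{\mathcal B}a_t$. GAT maximizes $q_t(\mathcal B)=\|Q_{\mathcal B}a_t\|^2$. The rules coincide when $d=n$.

**Proposition 7 (Residual selection and GAT).** *Under Assumption 1, for every budget,*

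$$G^{\rm Residual}\ge\Big(\frac{2-\nu}{4-\nu}\Big)^2G^*\ge\frac{G^*}9,\qquad G^{\rm GAT}\ge\frac{G^*}{9R}.$$

*For every $T$ and $\nu$, some instance with $B=1$ and $R=n=2T$ has $G^{\rm GAT}\le24\,G^*/R$.*

Thus the residual rule retains a constant-factor form of finite-horizon optimality, while the curvature score does not. This worst-case statement is compatible with GAT's reported advantage on natural images.

Table 1: Worst-case fraction of the optimal risk decrease at equal budgets.

| | $\nu\to0$ | $\nu=1/2$ | $\nu=1$ |
|---|---|---|---|
| Best fixed weighting (exact) | $3/4$ | $2/3$ | $1/2$ |
| Polynomial-time schedule (guarantee) | $3/4$ | $1/2$ | $1/4$ |
| NP-hard for a schedule to exceed | $3/4$ | $9/16$ | $1/4$ |
| Residual selection (guarantee) | $1/4$ | $9/49$ | $1/9$ |
| GAT | $\Theta(1/R)$ | $\Theta(1/R)$ | $\Theta(1/R)$ |

## 5 CONCLUDING REMARKS AND FUTURE WORK

Frequencies determine the optimal risk decrease exactly on complete pools, and up to a sharp constant on all others. For $0<\nu<1$ we have not determined the approximation threshold: Theorems 5 and 6 leave an interval of length less than $0.14$. We do not claim that the constant for residual selection is sharp. The constructions for Theorems 4(b) and 6 use a valid $R$ smaller than the default $n/B$, and the worst case under that default remains open.

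# Appendix

## A PROOFS

### A.1 Proof of Lemma 3

Write $A_t=A_{\mathcal B_t}$. Since $A_t^2\preceq\nu A_t$,

$$G=\sum_ta_t^\top(2A_t-A_t^2)a_t\ge(2-\nu)\sum_ta_t^\top A_ta_t. \tag{5}$$

Also $\langle z,h\rangle=\sum_t\langle A_t^{1/2}z,A_t^{1/2}a_t\rangle$, so Cauchy–Schwarz gives (1). Since $a_0=a_T+h$,

$$2\langle z,a_0\rangle\le b\|z\|^2+\frac{\|a_T\|^2}b+c\,z^\top Mz+\frac G{c(2-\nu)}.$$

Taking $z=(bI+cM)^{-1}a_0$ gives (2). ∎

### A.2 Proof of Theorem 4(a)

The frequency vector has $A_p=M/T\preceq I$, so $\|\bar a_{\tau T}\|^2\le a_0^\top e^{-2\tau M}a_0$. For $x\in[0,1)$ and $\lambda\ge0$, we have $e^{-\lambda}\le e^{-x}/(1-x+\lambda)$. Put $\varepsilon=E_T/E_0$ and apply (2) with $b=1-x$ and $c=2\tau$:

$$\frac{\bar E_{\tau T}(p)}{E_0}\le\frac{a_0^\top e^{-2\tau M}a_0}{\|a_0\|^2}\le e^{-x}\Big(\frac{\varepsilon}{1-x}+\frac{1-\varepsilon}k\Big). \tag{6}$$

For the $x$ associated with $\varepsilon$ by (3), the right side equals $F_k(\varepsilon)$. If $\varepsilon=0$, let $x\uparrow1$. Taking $x=0$ gives the second bound.

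For (4), replace each $e^{-A_j}$ by $(I-A_j/N)^N$. Use (6) with $\tau=1$ and $x=(1-\rho)/(1+\rho)$, and let $N\to\infty$, so that $\nu\to0$ and $k\to4$. ∎

### A.3 Proof of Theorem 4(b)

We first realize an arbitrary list of vectors inside a pool.

**Lemma 8 (Completion).** *Take a finite list of nonzero vectors of norm at most one, and integers $B,K\ge1$. There is a pool consisting of $B$ copies of each listed vector and of fillers of norm at most $1/K$, with a valid $R$ for which*

$$A_{\mathcal B}=\frac\nu B\sum_{i\in\mathcal B}\psi_i\psi_i^\top .$$

*The pool is rational if the list is, and its size is polynomial in $B,K,d$ and the list length.*

*Proof.* For each listed $g$ and each $j<l$, add $BK^2$ copies of $(g_j\mathbf e_l-g_l\mathbf e_j)/K$, omitting zeros. By Lagrange's identity, their outer products sum to $B(\|g\|^2I-gg^\top)$. Hence $H=\eta I$ for some $\eta\in(0,1]$. Take $R=1/\eta$. ∎

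In such a pool, one round can apply $I-\nu gg^\top$ for any listed $g$. We may prescribe $a_0$ up to a scale, which affects no ratio.

*Proof of Theorem 4(b).* Let $x\in(0,1]$ correspond to $\varepsilon$. In $\mathbb R^5$, with basis $\mathbf e_0,\dots,\mathbf e_4$, put

$$a_0=\mathbf e_0+y\mathbf e_3,\qquad y^2=x^2+(k-2)x,\qquad \|a_0\|^2=(1-x)^2+kx.$$

For a large integer $L$, let $\phi=\pi/(4L)$ and

$$\Pi_1=\operatorname{span}(\mathbf e_1,\mathbf e_2),\qquad \Pi_2=\operatorname{span}(\cos\phi\,\mathbf e_3+\sin\phi\,\mathbf e_1,\ \mathbf e_4).$$

**Transfer phase.** Let $Z_j$ equal $-I$ on $\Pi_j$ and $I$ on $\Pi_j^\perp$. Both maps fix $\mathbf e_0$. On $\operatorname{span}(\mathbf e_1,\mathbf e_3)$ they are reflections whose normals meet at angle $\pi/2-\phi$. Their product rotates that plane by $\pi-2\phi$, so

$$(Z_1Z_2)^La_0=\mathbf e_0\pm y\mathbf e_1 .$$

On any given state, unit examples in $\Pi_j$ can approximate $Z_j$. Identify $\Pi_j$ with $\mathbb C$ and let $w$ be the projection of the state. If $w\neq0$, the example $ie^{i\beta}w/|w|$ multiplies $w$ by $1+i\nu e^{i\beta}\sin\beta$ and fixes the orthogonal component. With $\beta=\pi/(\nu m)$, the $m$th power of this factor tends to $-1$.

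Updates are nonexpansive, so approximation errors add. Hence some $T_1$ unit examples in $\Pi_1\cup\Pi_2$ take $a_0$ to within $\phi$ of $\mathbf e_0\pm y\mathbf e_1$.

**Constant-residual phase.** Start from $\mathbf e_0\pm y\mathbf e_1$. For large $N$, put $\xi=\sqrt{x/(2\tau\nu N)}$ and $r=2\tau\xi$. Use examples $\xi\mathbf e_0+\sqrt{1-\xi^2}\,g$, with unit $g\in\Pi_1$ chosen so that the example has inner product $r$ with the state.

Each step lowers the $\mathbf e_0$-coordinate by $\nu r\xi=x/N$ and the squared norm by $\nu(2-\nu)r^2=kx/N$. After $sN$ steps the state is $(1-xs)\mathbf e_0+w$, where $w\in\Pi_1$ and

$$\|w\|^2=(1-s)\big((k-2)x+x^2(1+s)\big)\ge x^2(1-s).$$

The next step requires $\sqrt{1-\xi^2}\langle g,w\rangle=r-\xi(1-xs)$, a number in $[0,r]$. Such a $g$ exists if $(1-\xi^2)x^2(1-s)\ge r^2$. Since $r^2=O(1/N)$, we can take $N-O(1)$ steps and reach squared norm $(1-x)^2+O(1/N)$.

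Set $T=T_1+N$ and apply Lemma 8, with $K=T$, to the examples of both phases. Run the phases in turn and fill the remaining rounds arbitrarily. Nonexpansiveness gives

$$\|a_T\|\le\sqrt{(1-x)^2+O(1/N)}+\phi. \tag{7}$$

**All weightings.** For any $p$, split $M=\tau TA_p$ into three positive semidefinite parts. The part $M_1$ comes from listed examples in $\operatorname{span}(\mathbf e_0,\mathbf e_1,\mathbf e_2)$, the part $M_2$ from listed examples in $\Pi_2$, and $M_3$ from fillers. Then

$$\mathbf e_0^\top M_1\mathbf e_0\le\tau T\nu\xi^2=\frac{xT}{2N},\qquad \|M_3\|\le\frac\tau T .$$

Let $C$ send $\mathbf e_3$ to $\cos\phi\,\mathbf e_3+\sin\phi\,\mathbf e_1$ and fix the other basis vectors, so that $\|C-I\|\le\phi$. We can write $M_1+M_2=CM^0C^\top$, where $M^0=M_1+M_2^0$ and $M_2^0\succeq0$ is supported on $\operatorname{span}(\mathbf e_3,\mathbf e_4)$. Since $M^0$ is block diagonal, Jensen's inequality gives

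$$a_0^\top e^{-2M^0}a_0\ge\mathbf e_0^\top e^{-2M_1}\mathbf e_0\ge e^{-xT/N}.$$

The identity

$$(I+CM^0C^\top)^{-1}=C^{-\top}\big((C^\top C)^{-1}+M^0\big)^{-1}C^{-1}$$

and the resolvent identity give $\|(I+M)^{-1}-(I+M^0)^{-1}\|=O(\phi+\tau/T)$, with a constant independent of $M^0$.

Now $e^{-2M}=f((I+M)^{-1})$, where $f(t)=e^{2-2/t}$ and $f(0)=0$. The map $X\mapsto f(X)$ is uniformly continuous on the compact set $0\preceq X\preceq I$. Also $(1-\lambda/m)^{2m}-e^{-2\lambda}\to0$ uniformly over $0\le\lambda\le m$. Consequently, choosing first $L$ and then $N$ large gives

$$\|\bar a_{\tau T}\|^2\ge e^{-x}-o(1)\quad\text{uniformly in }p.$$

Divide this and the square of (7) by $\|a_0\|^2$ to obtain (b). Finally, $(1-F_k(\varepsilon))/(1-\varepsilon)\to1-1/k$ as $x\downarrow0$, so the linear bound is also sharp. ∎

### A.4 Proof of Theorem 5

Apply (2), with $b=1$ and $c=2$, to an optimal schedule. This gives $\max\Phi\ge\frac{3-2\nu}{4-2\nu}G^*$.

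Under independent sampling, $\mathbb Ea_t=\bar a_t$. Equation 5, Jensen's inequality and $\|\bar a_t\|^2-\|\bar a_{t+1}\|^2\le2\bar a_t^\top A_p\bar a_t$ yield

$$\mathbb EG\ge(2-\nu)\sum_{t<T}\bar a_t^\top A_p\bar a_t\ge\frac{2-\nu}2\big(\|a_0\|^2-\|\bar a_T\|^2\big)\ge\frac{2-\nu}2\Phi(p).$$

The last step uses $(1-\lambda)^{2T}\le(1+2T\lambda)^{-1}$ on $[0,1]$. This proves the ratio.

For computation, put $\Delta=c_0-c_*$. Then

$$\Phi(p)=\Delta^\top H\Delta-\Delta^\top H\big(H+\tfrac{2T\nu}RH_p\big)^{-1}H\Delta$$

has rational data. It is concave because matrix inversion is convex on positive definite matrices. The uniform weighting gives $\max\Phi\ge2\nu\|a_0\|^2/(R+2\nu)$. The ellipsoid method therefore achieves any fixed relative accuracy in polynomial time.

To sample, lay intervals of lengths $p_i$ end to end on $[0,B)$ and select those meeting $\omega+\mathbb Z$, with $\omega$ uniform on $[0,1)$. This systematic sampling law has inclusion probabilities $p$ and at most $n+1$ batches in its support.

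To derandomize, compute $X_0=I$ and $X_{j+1}=\mathbb E[(I-A_{\mathcal B})X_j(I-A_{\mathcal B})]$. In round $t$, choose the batch in the support that minimizes $a_{t+1}^\top X_{T-t-1}a_{t+1}$. The conditional expected final risk never increases. In the original coordinates, these computations are rational and have polynomial bit length. ∎

### A.5 Proof of Theorem 6

We set up an auxiliary model and a Label Cover lemma, then give one reduction for each constant.

**Affine instances.** An *item* is a pair $(\alpha,g)$ with $|\alpha|\le1$ and $\|g\|\le1$. Starting from $w_0$ with $\|w_0\|\le T$, a sequence of at most $T$ items produces

$$r_t=\alpha_t+\langle g_t,w_t\rangle,\qquad w_{t+1}=w_t-\nu r_tg_t .$$

Its *value* is

$$\Gamma:=\sum_t\nu(2-\nu\|g_t\|^2)r_t^2=\|w_0\|^2-\|w_{\rm end}\|^2+2\nu\sum_t\alpha_tr_t, \tag{8}$$

where the identity follows by expanding each update.

Each update is nonexpansive and increases $\|w\|$ by at most one, so $\|w_t\|\le2T$. Perturbing every item by $O(\xi)$ therefore changes the states by $O(\xi T^2)$ and the value by $O(\xi T^4)$.

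To obtain a teaching instance, apply Lemma 8 to the vectors $(\xi\alpha,(1-\xi)g)$, with $B=1$ and $K=\lceil\xi^{-2}\rceil$. Set $a_0=(1/\xi,w_0)$. Then $a_t-(1/\xi,0)$ follows an affine recursion whose value is $G$. Its items are within $O(\xi)$ of $(\alpha,(0,g))$ or, for fillers, of the zero item. If $\xi$ is a small rational multiple of $T^{-4}$, the two optima differ by at most one. It thus suffices to prove gaps for affine instances with large values.

**Label Cover.** An instance is a $D$-regular bipartite graph with sides $U,V$ of size $N$, and a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling $\ell$ satisfies $e=uv$ if $\pi_e(\ell(u))=\ell(v)$. For every $s>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish the following cases (Arora et al., 1998; Raz, 1998; Feige, 1998):

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most $sND$ edges.

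The cited results give biregular graphs. Cloning vertices uniformly on each side, and joining all clones of adjacent vertices, preserves the optimal fraction. It lets us equalize the sides and make $D$ a square. Taking disjoint copies also preserves that fraction, so $N$ may be assumed large.

On coordinates indexed by pairs $(e,b)$, define rational unit vectors

$$f_{u,a}=D^{-1/2}\sum_{e\ni u}\mathbf e_{e,\pi_e(a)},\qquad f_{v,b}=D^{-1/2}\sum_{e\ni v}\mathbf e_{e,b}.$$

Vectors at different vertices of one side are orthogonal, and all the $f_{v,b}$ are orthonormal. Each vertex $x$ also has its own coordinate $\mathbf e_x$.

Given a list of vertex–label pairs, let $m_x$ count the entries at $x$, with repetitions. For a threshold $\theta$, call $x$ *light* if $m_x\le\theta$, and *heavy* otherwise. An edge is *good* if both endpoints are light and no pair of listed labels satisfies it. Let $\beta_x$ be the fraction of edges at $x$ that are not good.

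**Lemma 9.** *Let $W\ge1$ be an integer, $s\le2^{-6W}/W$ and $T\ge N$. In a NO instance, every list of length at most $T$ admits a threshold $\theta\ge2^W$ with*

$$\sum_{x\ {\rm light}}m_x\beta_x\le4T/W .$$

*Proof.* Consider the $W$ thresholds $2^{W+1},\dots,2^{2W}$. For an oriented edge $xx'$,

$$\sum_\theta m_x\mathbf 1\{m_x\le\theta<m_{x'}\}\le\sum_{\theta<m_{x'}}\theta\le2m_{x'} .$$

Sum over oriented edges and divide by $D$. For some threshold, edges with a heavy endpoint contribute at most $2T/W$ to the required sum.

Now give each light vertex a uniformly random listed label, if it has one. An edge between light vertices that listed labels can satisfy is satisfied with probability at least $\theta^{-2}$. There are therefore at most $\theta^2sND$ such edges. They contribute at most $2\theta^3sN\le2T/W$. ∎

#### The factor $(1-\nu/2)^2$

Choose a large integer $J$, then a small rational $\zeta>0$ with $\gamma=\sqrt{1-\zeta^2}$ rational, then a large $W$, and finally $s$ as in Lemma 9. Put $T=JN$ and $w_0=0$. With $\sigma_x=1$ on $U$ and $\sigma_x=-1$ on $V$, the items are

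$$\big(1,\ \zeta\mathbf e_x+\sigma_x\gamma f_{x,a}\big).$$

**YES.** Using the satisfying labels, make $J$ sweeps that alternate between $U$ and $V$. The vectors in one sweep are orthonormal. Each has total inner product $-\gamma^2$ with the vectors of the opposite side. Hence all residuals in sweep $j$ have the common value

$$\rho_j=1-\nu\sum_{i<j,\ j-i\text{ even}}\rho_i+\nu\gamma^2\sum_{i<j,\ j-i\text{ odd}}\rho_i .$$

At $\gamma=1$, this reads $\rho_1=1$ and $\rho_{j+1}=2-(1-\nu)\rho_j$, so $\rho_j\to2/(2-\nu)$. Our choice of $J$ and then $\zeta$ makes $\Gamma/T$ arbitrarily close to $4\nu/(2-\nu)$.

**NO.** Fix a sequence and apply Lemma 9 to its vertex–label pairs. Set $z_x=1/\zeta$ at heavy vertices. Set $z_{e,b}=\sigma_x/(\gamma\sqrt D)$ if $e$ is good and $(e,b)$ lies in the support of a presented $f_{x,a}$. Goodness prevents conflicting signs. All other coordinates of $z$ are zero.

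A presented item at $x$ has $\langle g,z\rangle=1$ if $x$ is heavy, and $\langle g,z\rangle=1-\beta_x$ if $x$ is light. Therefore

$$\|z\|^2\le T\big(\gamma^{-2}+2^{-W}\zeta^{-2}\big),\qquad \sum_t\big(1-\nu\langle g_t,z\rangle\big)^2\le T\big((1-\nu)^2+4/W\big).$$

Use $\|w_{\rm end}+\nu z\|^2\ge0$ and $w_{\rm end}=-\nu\sum_tr_tg_t$ in (8):

$$\Gamma\le\nu^2\|z\|^2+2\nu\sum_tr_t\big(1-\nu\langle g_t,z\rangle\big).$$

Write $\sum_tr_t^2=T\rho^2$ with $\rho\ge0$, so that $\Gamma=\nu(2-\nu)T\rho^2$. Cauchy–Schwarz gives

$$(2-\nu)\rho^2\le\nu\big(\gamma^{-2}+2^{-W}\zeta^{-2}\big)+2\rho\sqrt{(1-\nu)^2+4/W}.$$

In the limit of our parameter choices this becomes $(\rho-1)((2-\nu)\rho+\nu)\le0$. Hence $\Gamma/T\le\nu(2-\nu)+o(1)$, and the ratio of the NO bound to the YES bound tends to $(1-\nu/2)^2$.

#### The factor $3/4$

Let $1/\zeta\ge8$ be a large integer. Choose integers

$$K\ge\frac{16}{\nu\zeta^5},\qquad J\ge\frac{2K}\zeta,\qquad W\ge\max\{\zeta^{-2},\ \log_2(J/\zeta^3)\},$$

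with $\mu=(\nu J)^{-1/2}$ rational, and choose $s$ as in Lemma 9. Take $\zeta^{-7}$ disjoint copies of a Label Cover instance, and let $N$ be the total side size. Add a coordinate $\mathbf e_*$, and put $w_0=2\sqrt N\,\mathbf e_*$ and $T=JN$. The items are

$$\text{left: }\big(\mu,\ \mu(\zeta\mathbf e_u+\zeta^2f_{u,a})\big),\qquad \text{right: }\big(0,\ \tfrac12(f_{v,b}+\lambda\mathbf e_*)\big),\quad|\lambda|\le\frac2{\zeta^3\sqrt N}.$$

All have norm at most one, since $N\ge\zeta^{-7}$. We analyze all real $\lambda$ in this range. Restricting to a rational grid of mesh $O(T^{-4})$ loses at most one in value.

At a left step write $\rho_t=r_t/\mu$. The step subtracts $(\rho_t/J)(\zeta\mathbf e_u+\zeta^2f_{u,a})$ from $w$, and it has $\nu\alpha_tr_t=\rho_t/J$. Its value lies between $(2-\zeta)\rho_t^2/J$ and $2\rho_t^2/J$. Let $X_u$ be the running sum of $\rho_t/J$ at $u$, so that $w_u=-\zeta X_u$.

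**YES.** Write $f_x=f_{x,\ell(x)}$ for a satisfying labeling. Within each copy, $\sum_uf_u=\sum_vf_v=:\bar f$. Process a fraction $1-\zeta$ of the copies, one at a time, in three stages.

1. For each right vertex, raise $\langle f_v,w\rangle$ from $0$ to $\zeta^{-2}$ in $K$ equal increments. The edge part of $w$ becomes $\zeta^{-2}\bar f$.
2. Present each left item $(u,\ell(u))$ exactly $J$ times. Here $\rho_t=2-(\zeta^2+\zeta^4)X_u\in[2-4\zeta^2,2]$. All left vertices finish with the same $X\in[0,2]$, so the edge part becomes $(\zeta^{-2}-\zeta^2X)\bar f$.
3. Lower each $\langle f_v,w\rangle$ to zero in $K$ equal increments. The edge part returns to zero.

An increment $\Delta$ requires $r=-2\Delta/\nu$, that is,

$$\lambda=-\big(\langle f_v,w\rangle+4\Delta/\nu\big)/w_* .$$

Since $|\Delta|\le\zeta^{-2}/K$, this $\lambda$ is admissible whenever $|w_*|\ge\zeta\sqrt N$.

We verify that condition inductively. The right steps have total value at most $2KN\cdot8\zeta^{-4}/(\nu K^2)\le\zeta N$. Also $2\rho-2\rho^2\ge-4$ on $[0,2]$. Applied to any prefix, (8) therefore gives

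$$\|w\|^2\ge4N-4(1-\zeta)N-\zeta N=3\zeta N .$$

The vertex coordinates account for at most $4\zeta^2N\le\zeta N$. The edge part lives on one copy and accounts for at most $\zeta^{-4}\zeta^7N\le\zeta N$. Thus $w_*^2\ge\zeta N$, which suffices.

The sequence has $(1-\zeta)N(J+2K)\le T$ steps. Its left steps give

$$\Gamma\ge(1-\zeta)(2-\zeta)(2-4\zeta^2)^2N=(8-O(\zeta))N .$$

**NO.** Fix a sequence and apply Lemma 9. Let $L_u$ be the sum of $|\rho_t|/J$ over steps at $u$, and put $L=\sum_uL_u$. Cauchy–Schwarz and (8) give $L^2/N\le\Gamma\le4N+2L$, so $L\le4N$. Applying (8) to prefixes then gives $\|w_t\|\le4\sqrt N$ throughout.

Write the edge part contributed by right steps as $\sum_{v,b}Y_{v,b}f_{v,b}$, and put $\bar L_v=D^{-1}\sum_{e=uv}L_u$. A right step at $(v,b)$ replaces $Y_{v,b}$ by

$$\big(1-\tfrac\nu4\big)Y_{v,b}-\tfrac\nu4(\lambda w_*+\omega),$$

where $\omega$ is the contribution of left steps to $\langle f_{v,b},w\rangle$. Since $|\omega|\le\zeta^2\bar L_v$, at all times

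$$|Y_{v,b}|\le8\zeta^{-3}+\zeta^2\bar L_v .$$

A left step at $(u,a)$ has $\rho_t=1-\zeta^2X_u+o_t$, where $o_t=\zeta^2\langle f_{u,a},w_t\rangle$. If $e=uv$ is good, then $(v,\pi_e(a))$ is never presented, so its coefficient $Y$ is zero. Hence

$$|o_t|\le O_u:=\zeta^4L_u+\frac{\zeta^4}D\sum_{e=uv}\bar L_v+\frac{8\beta_u}\zeta .$$

The update $X_u\leftarrow(1-\zeta^2/J)X_u+(1+o_t)/J$ now gives $|X_u|\le m_u(1+O_u)/J$.

Call $u$ *crowded* if $m_u>J/\zeta^3$. Uncrowded vertices are light, so regularity and Lemma 9 yield

$$\sum_{u\text{ uncrowded}}|X_u|\le N+2\zeta L+\frac{32N}{\zeta W}\le(1+40\zeta)N .$$

There are at most $\zeta^3N$ crowded vertices, and each has $2X_u-\zeta^2X_u^2\le\zeta^{-2}$. By (8),

$$\Gamma\le4N+\sum_u\big(2X_u-\zeta^2X_u^2\big)\le(6+81\zeta)N .$$

The ratio of the two bounds tends to $3/4$ as $\zeta\to0$.

In both reductions the parameters depend only on $\nu$ and $\delta$, so the instances have polynomial size. The gain of a schedule is computable in polynomial time. An algorithm with the stated guarantee would therefore distinguish YES from NO. ∎

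### A.6 Proof of Proposition 7

Suppose a teacher always chooses $S_t(\mathcal B_t)\ge\gamma\max_{\mathcal B}S_t(\mathcal B)$, and let $G$ be its gain. Put $f(a)=\max_{\mathcal B}a^\top A_{\mathcal B}a$, and let $z=a_j$ minimize $f$ over $a_0,\dots,a_{T-1}$. By (5), $Tf(z)\le G/(\gamma(2-\nu))$.

For any schedule of length at most $T$, with displacement $h'$ and gain $G'$, (1) now gives

$$2|\langle z,h'\rangle|\le c\sqrt{GG'},\qquad c=\frac2{(2-\nu)\sqrt\gamma}.$$

Apply this to the teacher's own first $j$ rounds:

$$\|a_0-z\|^2=\|a_0\|^2-\|z\|^2-2\langle z,a_0-z\rangle\le(1+c)G .$$

Then apply it to an optimal schedule, with displacement $h^*$:

$$G^*=2\langle a_0,h^*\rangle-\|h^*\|^2\le\|a_0-z\|^2+2\langle z,h^*\rangle\le(1+c)G+c\sqrt{GG^*}.$$

It follows that $G^*\le(1+c)^2G$. Residual selection has $\gamma=1$, which gives its bound.

For GAT, note that $S_t(\mathcal B)^2/\|a_t\|^2\le q_t(\mathcal B)\le RS_t(\mathcal B)$ whenever $a_t\ne0$. Also $\max S_t\ge\|a_t\|^2$, since $Q_{\mathcal B}$ averages to $I$. Thus $RS_t(\mathcal B_t)\ge\max q_t\ge\max S_t$. We may take $\gamma=1/R$, which gives $1+c\le3\sqrt R$.

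For the example, take $T$ copies of $\mathbf e_0/\sqrt T$ together with $\mathbf e_1,\dots,\mathbf e_T$. Then $H=I/n$, the choice $R=n=2T$ is valid, and $A_{\{i\}}=\nu\psi_i\psi_i^\top$. Start from $a_0=\mathbf e_0+\frac2T\sum_{j\ge1}\mathbf e_j$.

GAT ranks examples by $\langle\psi_i,a_t\rangle^2\|\psi_i\|^2$. This equals $T^{-2}$ for the first type and $4T^{-2}$ for an unused $\mathbf e_j$, and it is less than $4T^{-2}$ for a used one. So GAT presents each $\mathbf e_j$ once and gains $4\nu(2-\nu)/T\le8\nu/T$. Presenting only the first type gains $1-(1-\nu/T)^{2T}\ge2\nu/3$. The ratio is at most $12/T=24/R$. ∎
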